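\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{as}{Assumption}
\newtheorem{alg}{Algorithm}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mB}{\mathbb{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ez}{\mathcal{E}_{\bf z}}
\newcommand{\gz}{g_{\bf z}}
\newcommand{\TK}{\mathcal{T}}
\newcommand{\TX}{\mathcal{T}_{\bf x}}
\newcommand{\LK}{\mathcal{L}}
\newcommand{\IK}{\mathcal{S}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\wdag}{\omega^{\dag}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}

\title{Optimal Rates and Saturation for Multi-pass Stochastic\\
Gradient Methods with General Convex Losses}
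\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the learning rates of the multi-pass stochastic gradient method beyond the square loss. The loss is convex and may be non-differentiable. Smoothness and curvature are required only of the conditional risk, which covers logistic, Huber and quantile regression. Under regularity and capacity conditions with exponents $\zeta$ and $\gamma$, we prove that the early-stopped last iterate attains the minimax rate $m^{-2\zeta/(2\zeta+\gamma)}$ for $1/2\le\zeta\le1$, with high probability and without logarithmic factors. Step-size and mini-batch size can be traded as for least squares, even when the loss is not smooth. For bounded problems with $\gamma<1$, clipping gives the same rate for $\zeta<1/2$. The restriction $\zeta\le1$ is necessary: for the logistic loss, and for every other non-quadratic analytic loss of generalized linear form, early stopping saturates at $m^{-2/(2+\gamma)}$, however regular the target. Finally, we show that alternating the method with a least squares fit of its own predictions restores the minimax rate for every $\zeta>1$.
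\end{abstract}

\section{Introduction}

Large models are usually trained by running a stochastic gradient method (SGM) several times over the same data and stopping before it overfits. The running time then takes the place of a penalty. A basic question is whether this procedure uses the data as well as any estimator can.

For the square loss the answer is well understood. \citet{lr17} proved that multi-pass SGM attains, up to logarithms, the minimax rate $m^{-2\zeta/(2\zeta+\gamma)}$ whenever $2\zeta+\gamma>1$. Here $m$ is the sample size, $\zeta$ measures the regularity of the target and $\gamma$ the capacity of the hypothesis space. Their result has no upper limit on $\zeta$. Tikhonov regularization, in contrast, stops improving at $\zeta=1$, which is known as saturation. Freedom from saturation is a classical argument in favor of early stopping \citep{bpr07}.

Classification, robust regression and quantile estimation use other losses, and for these much less is known. The least squares theory writes the mean iterate as a function of the empirical covariance operator. No such formula exists when the gradient is nonlinear. The available analyses give either worst-case rates \citep{hrs16,lcr16} or rates that do not improve beyond $\zeta=1/2$ \citep{lrz16,wyw17,lht21}. Optimal rates for larger $\zeta$ are known for penalized estimators with self-concordant losses \citep{mobr19}. It has remained unclear whether plain SGM attains them, whether the loss has to be smooth, and whether early stopping still avoids saturation.

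This paper answers the three questions. First, multi-pass SGM, with no penalty, projection or averaging, is minimax optimal for $\zeta\le1$. Second, the loss need not be smooth. For $\zeta\ge1/2$, a non-differentiable loss even allows the same step-sizes, mini-batch sizes and numbers of passes as in \citet{lr17}, up to logarithms. Third, early stopping does saturate at $\zeta=1$. Among analytic losses of generalized linear form, the square loss is the only exception. The cause is an error that the first iterations write into directions of small variance, where later iterations correct it too slowly. This also suggests a remedy, and we show that a restarted SGM is optimal for all $\zeta>1$.

Section~\ref{sec:learning} describes the setting and the algorithms. Section~\ref{sec:main} states the results, compares them with earlier work and outlines the proof. Section~\ref{sec:prelim} collects the tools. The upper bounds are proved in Sections~\ref{sec:bias} to~\ref{sec:total}, and the lower bounds in Section~\ref{sec:lower}.

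\paragraph{Notation} We write $a\wedge b=\min(a,b)$, $[m]=\{1,\dots,m\}$, and $[a]_M$ for the projection of $a$ onto $[-M,M]$. We fix an arbitrary $q\ge3$. An event holds \emph{with high probability} (w.h.p.) if its probability, over both the sample and the algorithm, is at least $1-m^{-q}$. The positive constants $c,C,m_0$ depend only on $q$ and on the constants in the assumptions, and may change from line to line. All statements are for $m\ge m_0$. Since any lemma can be used with a larger $q$, union bounds over polynomially many events change only the constants.

\section{Learning with SGM}\label{sec:learning}

\subsection{Learning Problems}
Let $H$ be a separable Hilbert space and $\rho$ a distribution of pairs $(x,y)\in H\times Y$ with $\|x\|\le1$. Kernel methods are included by taking $x$ to be the feature vector of an input. The loss $\ell:Y\times\mR\to\mR$ is convex in its second argument, and $\ell'$ denotes its right derivative in that argument. The \emph{conditional risk} and the \emph{risk} are
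\[
\psi_x(a)=\mE[\ell(y,a)-\ell(y,0)\mid x],\qquad \E(f)=\mE\,\psi_x(f(x)).
\]
Subtracting $\ell(y,0)$ does not affect differences of risks and avoids moment conditions on $y$. For $\omega\in H$ we write $\E(\omega)$ for the risk of $\la\omega,\cdot\ra$. We observe an i.i.d.\ sample ${\bf z}=\{(x_i,y_i)\}_{i=1}^m$, with empirical risk $\Ez$.

Let $\IK:H\to L^2(\rho_X)$ be the map $\omega\mapsto\la\omega,\cdot\ra$. Put $\TK=\IK^*\IK=\mE[x\otimes x]$ and $\LK=\IK\IK^*$. The norm of $L^2(\rho_X)$ is $\|\cdot\|_\rho$, and we abbreviate $\|\IK\omega\|_\rho$ to $\|\omega\|_\rho$. The effective dimension is $\N(\lambda)=\tr(\TK(\TK+\lambda)^{-1})$.

\subsection{Stochastic Gradient Method}

\begin{alg}\label{alg:1}
Given a step-size $\eta$ and a mini-batch size $b$, set $\omega_0=0$ and
\begin{equation}\label{eq:sgm}
\omega_{t+1}=\omega_t-\frac{\eta}{b}\sum_{i=bt+1}^{b(t+1)}\ell'(y_{j_i},\la\omega_t,x_{j_i}\ra)\,x_{j_i},\qquad t=0,\dots,T-1,
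\end{equation}
where the indices $j_i$ are independent and uniform on $[m]$.
\end{alg}

We include the batch gradient method, which averages over the whole sample, as the case $b=\infty$. For finite $b$ the number of passes is $\lceil bT/m\rceil$. Throughout, we assume
\[
m^{-q}\le\eta\le1/\log m,\qquad T\le m^q,
\]
and we call $\tau=\eta T$ the training time. The second algorithm is needed only for very regular targets.

\begin{alg}\label{alg:2}
Given $\eta,b,T$ and an integer $K$, set $v_0=0$ and $k_*=\lceil\log_2m\rceil$. For $k=0,\dots,k_*$:\\
1) run $KT$ steps of \eqref{eq:sgm} from $v_k$, and call the result $w_k$;\\
2) run $T$ steps of \eqref{eq:sgm} from $0$ with the loss $(a-y)^2/2$ and the labels $\la w_k,x_i\ra$, and call the result $v_{k+1}$.\\
All runs use the same sample and fresh indices. The output is $w_{k_*}$.
\end{alg}

\section{Main Results with Discussions}\label{sec:main}

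\subsection{Assumptions}
The first assumption is the usual capacity condition. It always holds with $\gamma=c_\gamma=1$.

\begin{as}\label{as:cap}
For some $\gamma\in(0,1]$ and $c_\gamma>0$, $\N(\lambda)\le c_\gamma\lambda^{-\gamma}$ for all $\lambda>0$.
\end{as}

In the attainable case the risk has a minimizer in $H$. The model may be misspecified.

\begin{as}[Attainable case]\label{as:att}
There are $\zeta\ge1/2$, $R,L\ge1$ and $c_0>0$ such that:\\
1) $\E$ has a minimizer over $H$ of the form $\wdag=\TK^{\zeta-1/2}g$ with $\|g\|\le R$;\\
2) almost surely, on $[-5R,5R]$, we have $|\ell'(y,\cdot)|\le L$, and $\psi_x''$ exists, is at most $L$ and is $L$-Lipschitz;\\
3) the Hessian $\Hs=\mE[\psi_x''(\la\wdag,x\ra)\,x\otimes x]$ satisfies $\Hs\succeq c_0\TK$.
\end{as}

Part 1) is the regularity condition of the least squares theory. Parts 2) and 3) hold for every distribution if the loss is logistic, and for bounded labels if it is the square loss. For the absolute and quantile losses, $\psi_x''$ is a multiple of the conditional density of $y$. It is then enough that this density be uniformly bounded and Lipschitz, and bounded below at $\la\wdag,x\ra$. The same conditions suffice for the Huber loss. In these three examples $y$ need not have any moment.

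In the non-attainable case the target need not belong to $H$, and we ask for boundedness instead.

\begin{as}[Non-attainable case]\label{as:non}
There are $\zeta\in(0,1/2]$, $R,L,M\ge1$, $c_0>0$ and a function $f_\rho=\LK^\zeta g$ with $\|g\|_\rho\le R$ and $|f_\rho|\le M$ such that, almost surely and for all $a\in\mR$, we have $\ell(y,a)\ge0$, $\ell(y,0)\le L$, $|\ell'(y,a)|\le L$ and
\[
c_0\big(|a-f_\rho(x)|^2\wedge1\big)\le\psi_x(a)-\psi_x(f_\rho(x))\le L|a-f_\rho(x)|^2 .
\]
\end{as}

This covers logistic regression with bounded log-odds. It also covers quantile regression with bounded labels, if the conditional density is bounded above, and is bounded below near the quantile.

\subsection{Optimal Rates for SGM: Simplified Versions}
We write
\[
\varepsilon_m=m^{-\frac{2\zeta}{2\zeta+\gamma}},\qquad \tau_m=m^{\frac1{2\zeta+\gamma}} .
\]

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{as:cap} and~\ref{as:att} hold with $\zeta\le1$. Run Algorithm~\ref{alg:1} with $T=\lceil c\tau_m/\eta\rceil$ and any of the choices\\
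1) $b=1$, $\eta=1/m$;\\
2) $b=\lceil\sqrt m\rceil$, $\eta=1/\sqrt m$;\\
3) $b=1$, $\eta=\varepsilon_m/\log^2m$;\\
4) $b=\infty$, $\eta=1/\log m$.\\
Then w.h.p.
\begin{equation}\label{eq:opt}
\E(\omega_T)-\E(\wdag)\le Cm^{-\frac{2\zeta}{2\zeta+\gamma}},\qquad \|\omega_T-\wdag\|^2\le Cm^{-\frac{2\zeta-1}{2\zeta+\gamma}} .
\end{equation}
\end{corollary}

In choices 1), 2) and 4) the step-size does not depend on the problem, and the number of passes is the only parameter to tune. Choices 1) and 2) use order $\tau_m$ passes, and choice 3) uses order $m^{(1-\gamma)/(2\zeta+\gamma)}\log^2m$.

The rate $\varepsilon_m$ cannot be improved. The next statement is a routine variant of the least squares lower bound of \citet{cdv07}. It applies to the logistic loss with Bernoulli labels, and to the absolute, quantile and Huber losses with shifted Gaussian labels.

\begin{pro}\label{pro:minimax}
Let $\zeta>0$, $\gamma\in(0,1]$ and $\dim H=\infty$. Suppose there are label distributions $\nu_\theta$, $|\theta|\le1$, with $\mathrm{KL}(\nu_\theta\|\nu_{-\theta})\le C\theta^2$ and $\int(\ell(y,a)-\ell(y,\theta))\,d\nu_\theta\ge c(|a-\theta|^2\wedge1)$. Then for every estimator $\hat f$ there is a distribution with $y\mid x\sim\nu_{f_\rho(x)}$, $\|\LK^{-\zeta}f_\rho\|_\rho\le1$ and $c_\gamma=1$, on which $\E(\hat f)-\E(f_\rho)\ge c\,\varepsilon_m$ with probability at least $1/8$.
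\end{pro}

\subsection{Main Results for SGM: Attainable Case}
The \emph{population iteration} is gradient descent with infinite data:
\[
\mu_0=0,\qquad \mu_{t+1}=\mu_t-\eta\nabla\E(\mu_t).
\]
The cost of replacing it by multi-pass SGM is measured by
\[
V(\tau)=\frac{\N(1/\tau)+\log^2m}{m}+\frac{\eta\log^2m}{b}.
\]

\begin{thm}\label{thm:att}
Under Assumption~\ref{as:att}, let $\tau=\eta T$ satisfy $\tau\ge C$ and $\tau V(\tau)\le c$. Then w.h.p.
\begin{equation}\label{eq:main}
\E(\omega_T)-\E(\wdag)+\frac{\|\omega_T-\wdag\|^2}{\tau}\le C\big(\tau^{-2(\zeta\wedge1)}+V(\tau)\big).
\end{equation}
If $\zeta>1/2$, then w.h.p.\ also
\begin{equation}\label{eq:reuse}
\E(\omega_T)-\E(\wdag)\le C\big(\E(\mu_{\lfloor T/2\rfloor})-\E(\wdag)+V(\tau)\big).
\end{equation}
\end{thm}

The first term on the right of \eqref{eq:main} is the bias. The two parts of $V$ are the sample variance and the computational variance. By \eqref{eq:reuse}, reusing the sample is as good as having infinite data until the excess risk reaches $V(\tau)$. Note that the computational variance is proportional to $\eta/b$. The usual bound for a non-smooth loss is proportional to $\eta$, and shows no gain from mini-batches.

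Corollary~\ref{cor:main} follows from \eqref{eq:main}. Indeed, each of its four choices has $\eta\log^2m/b\le\varepsilon_m$, while $\tau_m^\gamma/m=\tau_m^{-2\zeta}=\varepsilon_m$ and $\tau_m\varepsilon_m\le1$.

\subsection{Main Results for SGM: Saturation and Its Removal}
The next theorem shows that the exponent $\zeta\wedge1$ in \eqref{eq:main} is sharp. The logistic loss is the case $\Lambda(a)=\log(1+e^a)$, $y_-=0$, $y_+=1$.

\begin{thm}\label{thm:sat}
Let $\ell(y,a)=\Lambda(a)-ya$, where $\Lambda$ is real analytic on $\mR$, has $\Lambda''>0$, and is not a quadratic polynomial. Suppose that $Y$ contains two points $y_-<\Lambda'(0)<y_+$, and let $\gamma\in(0,1]$. For each $m\ge m_0$ there is a distribution with the following properties.\\
1) It satisfies Assumption~\ref{as:cap} with $c_\gamma=4$. For every $\zeta\ge1/2$, it satisfies Assumption~\ref{as:att} with constants independent of $m$.\\
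2) If $\eta\log^2m/b\le m^{-2/(2+\gamma)}$, then with probability at least $1-Cm^{-\gamma/(2+\gamma)}$ the iterates of Algorithm~\ref{alg:1} satisfy
\[
\min_{0\le t\le m^q}\ \E(\omega_t)-\E(\wdag)\ \ge\ c\,m^{-\frac2{2+\gamma}} .
\]
Here $c,C,m_0$ depend only on $\Lambda,y_\pm,\gamma,q$.
\end{thm}

The bound holds for all iterates at once, so it applies to any stopping rule, including one that knows $\rho$. The condition on $\eta/b$ says that the computational variance does not already exceed the stated rate. For $\zeta\ge1$, all four choices in Corollary~\ref{cor:main} satisfy it. In the example, $\wdag$ is a combination of two common eigenvectors of $\TK$ and $\Hs$, with eigenvalues independent of $m$. The conclusion is therefore the same if regularity is measured by the Hessian.

By Theorems~\ref{thm:att} and~\ref{thm:sat}, the worst-case rate of early stopping for these losses is exactly $m^{-2/(2+\gamma)}$ when $\zeta\ge1$. For quadratic $\Lambda$ there is no saturation \citep{lr17}. The following result shows that the faster rate can be recovered for every loss.

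\begin{thm}\label{thm:restart}
Let Assumptions~\ref{as:cap} and~\ref{as:att} hold with $\zeta>1$, and let $\eta\log^2m/b\le\varepsilon_m$ and $T=\lceil\tau_m/\eta\rceil$. For a sufficiently large constant $K$, the output of Algorithm~\ref{alg:2} satisfies both bounds in \eqref{eq:opt} w.h.p.
\end{thm}

Algorithm~\ref{alg:2} uses only stochastic subgradients, and the restarts multiply the number of passes by $O(\log m)$.

\subsection{Main Results for SGM: Non-attainable Case}

\begin{thm}\label{thm:non}
Let Assumptions~\ref{as:cap} and~\ref{as:non} hold with $\gamma<1$. Run Algorithm~\ref{alg:1} with any $b$, $\eta\le\varepsilon_m/\log^2m$ and $T=\lceil\tau_m/\eta\rceil$. Then, with probability at least $1-Cm^{-\gamma/(2\zeta+\gamma)}$,
\[
\E\big([\la\omega_T,\cdot\ra]_M\big)-\E(f_\rho)\le Cm^{-\frac{2\zeta}{2\zeta+\gamma}} .
\]
\end{thm}

The step-size $\eta=1/m$ is again allowed. Clipping is used only for prediction, and $2\zeta+\gamma$ may be smaller than one.

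\subsection{Discussions}
For the square loss, the results of \citet{lr17} were refined by \citet{prb18} and \citet{mnr19}, who use averaging to allow larger steps. These analyses rely on the linearity of the recursion. \citet{ghs18} obtain optimal rates for gradient descent with robust losses by sending a scale parameter to infinity, so that the loss approaches the square loss. Here the loss is fixed.

For general convex losses, \citet{hrs16}, \citet{lcr16} and \citet{smr23} obtain rates of order $m^{-1/2}$ in the noisy attainable case. \citet{lrz16} and \citet{lht21} use capacity and variance conditions. In their bounds regularity enters through the regularized approximation error, which does not distinguish $\zeta=1/2$ from larger values. The closest result on early stopping is that of \citet{wyw17}. It gives optimal rates at $\zeta=1/2$ for batch iterations with smooth, locally strongly convex losses. \citet{wbty25} study early stopping for logistic regression with Gaussian inputs. Recent work also treats the stability of preconditioned multi-pass SGM \citep{vfkr26} and one-pass acceleration for generalized linear prediction \citep{cdf26}. We know of no earlier optimal rate for Algorithm~\ref{alg:1} with a fixed non-quadratic loss and $\zeta>1/2$.

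For penalized estimators, \citet{mobr19} prove the rate $\varepsilon_m$ for $1/2\le\zeta\le1$, and \citet{bmr21} study iterated Tikhonov regularization for larger $\zeta$. Both require a generalized self-concordant loss, which excludes the absolute, quantile and Huber losses, and both measure regularity by the Hessian. Saturation of kernel ridge regression was proved by \citet{lzl23}. For nonlinear inverse problems, the classical rates of the Landweber iteration \citep{hns95} cover the range that corresponds to $\zeta\le1$. Theorem~\ref{thm:sat} shows that in learning this range cannot be extended.

Several ingredients come from earlier work. The comparison with the population iteration is used by \citet{lr17} for least squares. Our last-iterate argument is a variant of those of \citet{sz13} and \citet{hlpr19}. The smoothing effect of label noise on subgradient methods was exploited in finite dimension by \citet{slcx23}. Step 2) of Algorithm~\ref{alg:2} is a form of self-distillation, whose regularizing effect was studied by \citet{mfb20}. Theorem~\ref{thm:non} is the closest to known techniques. It adapts the analysis of clipped penalized estimators in \citet[Chapter 7]{sc08}; see also \citet{jco19} for the square loss.

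The results have limitations. The stopping times depend on $\zeta$ and $\gamma$. The constants are not optimized and depend on $c_0$, which for the logistic loss can be exponentially small in $R$. The bounds of \citet{mobr19} are finer in this respect. Theorem~\ref{thm:sat} concerns constant step-sizes, and its distribution depends on $m$, as is usual for worst-case bounds.

\subsection{Proof Sketch (Error Decomposition)}
For a nonlinear gradient, the mean of SGM is no longer the batch iterate. We therefore compare $\omega_t$ directly with $\mu_t$. With $s=\lfloor T/2\rfloor$, convexity applied to the second half of the run gives
\[
\E(\omega_T)-\E(\wdag)\le C\Big(\|\mu_s-\wdag\|_\rho^2+\frac{\|\omega_s-\mu_s\|^2}{\tau}+V(\tau)\Big).
\]
The first term is deterministic. We show that it decays at a rate slightly faster than $1/\tau$, by a weighted energy estimate in the spirit of Nash's inequality and the hole-filling technique. We then improve the exponent by linearizing at $\wdag$.

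For the second term we need concentration only around the deterministic points $\mu_t$, and only for values of the empirical risk. Convexity turns this into control of all empirical subgradients. This is why the loss need not be smooth.

\section{Preliminary Analysis}\label{sec:prelim}

\subsection{Notation}
We put $\mB=\{w\in H:\|w\|\le5R\}$, $\TX=\frac1m\sum_ix_i\otimes x_i$, and
\[
\|v\|_\lambda^2=\|v\|_\rho^2+\lambda\|v\|^2,\qquad \delta_\lambda^2=\frac{\N(\lambda)+\log^2m}{m},\qquad \varsigma=\frac{\eta\log m}{b}.
\]
The vector $\gz(w)=\frac1m\sum_i\ell'(y_i,\la w,x_i\ra)x_i$ is a subgradient of $\Ez$ at $w$. We write \eqref{eq:sgm} as
\[
\omega_{t+1}=\omega_t-\eta\,\gz(\omega_t)+\eta\,\xi_t .
\]
Given the sample and the past, $\xi_t$ is an average of $b$ independent centered vectors. It is zero if $b=\infty$.

Under Assumption~\ref{as:att}, $\nabla\E(w)=\IK^*[\psi_x'(\la w,x\ra)]$ on $\mB$. Hence for $w,u\in\mB$,
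\begin{equation}\label{eq:smooth}
\nabla\E(w)-\nabla\E(u)=\IK^*\varphi\ \text{ with }\ \|\varphi\|_\rho\le L\|w-u\|_\rho,\qquad 0\preceq\nabla^2\E(w)\preceq L\TK .
\end{equation}
Moreover $\nabla^2\E(w)\succeq\Hs-L\|w-\wdag\|\TK$. With $r_0=1\wedge(c_0/2L)$, this gives
\begin{equation}\label{eq:curv}
\nabla^2\E(w)\succeq\frac{c_0}{2}\,\TK\qquad\text{if }\|w-\wdag\|\le r_0 .
\end{equation}
Using \eqref{eq:curv} near $\wdag$ and convexity along the rest of the segment $[\wdag,w]$, we get
\begin{equation}\label{eq:growth}
c\|w-\wdag\|_\rho^2\le\E(w)-\E(\wdag)\le\frac L2\|w-\wdag\|_\rho^2,\qquad w\in\mB .
\end{equation}
We use Gronwall's lemma in the following form. If $a_t\le A+\sum_{k<t}\epsilon_ka_k$ for all $t$, with $A,\epsilon_k\ge0$, then the right-hand side is at most $A\exp(\sum_{k<t}\epsilon_k)$.

\subsection{Concentration Inequalities}
Let $P$ and $P_m$ denote the true and the empirical mean, and let $R_mh=\frac1m\sum_i\epsilon_ih(x_i,y_i)$ with independent random signs $\epsilon_i$. Besides symmetrization, the contraction principle and Dudley's entropy bound \citep{lt91}, we use three results.

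\smallskip\noindent
(C1) \citep{pin94} If a martingale $(M_k)_{k\le n}$ in a Hilbert space starts at zero and has increments of norm at most $a$, then $\max_k\|M_k\|\le a\sqrt{2nt}$ with probability at least $1-2e^{-t}$.

\smallskip\noindent
(C2) \citep{bou02} If $|h|\le U$ and $Ph^2\le\sigma^2$ on a separable class, then $Z=\sup_h|(P_m-P)h|$ satisfies $Z\le2\mE Z+C(\sigma\sqrt{t/m}+Ut/m)$ with probability at least $1-e^{-t}$.

\smallskip\noindent
(C3) \citep[Theorem 3.3]{bbm05} Let $U\ge1$. Suppose that $|h|\le U$ and $Ph^2\le U\,Ph$ on a separable class, and that $\mE\sup\{|R_mh|:Ph^2\le r\}\le U\sqrt{r\,r_*}$ for all $r\ge r_*$. Then, with probability at least $1-e^{-t}$, every $h$ in the class satisfies $Ph\le2P_mh+C_U(r_*+t/m)$.

\subsection{Basic Estimates}

\begin{lemma}\label{lem:emp}
Under Assumption~\ref{as:att}, let $\lambda\in[1/m,1]$ and let $u\in\mB$ be deterministic. Then w.h.p.
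\begin{align}
|(\Ez-\E)(w)-(\Ez-\E)(u)|&\le C\delta_\lambda(\|w-u\|_\lambda+\delta_\lambda)&&\text{for all }w\in\mB,\label{eq:emp}\\
\|\gz(w)-\nabla\E(u)\|&\le C(\|w-u\|_\lambda+\delta_\lambda)&&\text{for all }\|w\|\le4R.\label{eq:subg}
\end{align}
\end{lemma}

\begin{proof}
Fix $r>0$. Consider the functions $h_w=\ell(y,\la w,x\ra)-\ell(y,\la u,x\ra)$ with $w\in\mB$ and $\|w-u\|_\lambda\le r$. They satisfy $Ph_w^2\le L^2r^2$ and $|h_w|\le Lr/\sqrt\lambda\le Lr\sqrt m$. By symmetrization and contraction,
\[
\mE\sup_w|(P_m-P)h_w|\le4Lr\,\mE\Big\|(\TK+\lambda)^{-1/2}\frac1m\sum_i\epsilon_ix_i\Big\|\le4Lr\sqrt{\N(\lambda)/m}.
\]
By (C2) with $t=C\log m$, the supremum is at most $Cr\delta_\lambda$ w.h.p. A union bound over the $O(\log m)$ radii $r=2^k\delta_\lambda$, $k\ge0$, needed to cover $\mB$ gives \eqref{eq:emp}.

For \eqref{eq:subg}, put $r=\|w-u\|_\lambda+\delta_\lambda$. Both vectors on the left have norm at most $L$, so we may assume $r<1$. Let $\|v\|=r$. Then $w+v\in\mB$ and $\|v\|_\lambda\le2r$. We use convexity, then \eqref{eq:emp} at $w+v$ and at $w$, and then \eqref{eq:smooth}:
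\[
\la\gz(w),v\ra\le\Ez(w+v)-\Ez(w)\le\E(w+v)-\E(w)+Cr^2\le\la\nabla\E(u),v\ra+Cr^2 .
\]
Taking the supremum over $v$ proves \eqref{eq:subg}.
\end{proof}

In the next lemma, $\xi_t$ is replaced by zero from the first time at which $|\ell'(y_i,\la\omega_t,x_i\ra)|>L$ for some $i$. In each application, an induction shows that this time is not reached.

\begin{lemma}\label{lem:noise}
Conditionally on the sample, w.h.p.\ $\eta\|\xi_t\|^2\le C\varsigma$ for all $t\le m^q$. Moreover, fix $s\ge0$, $\epsilon>0$ and vectors $p_k$ determined before the $k$-th mini-batch is drawn. Then w.h.p., for all $t\ge s$,
\[
2\eta\sum_{k=s}^{t-1}\la\xi_k,p_k\ra\le\epsilon\eta\sum_{k=s}^{t-1}\|p_k\|^2+\frac{C\varsigma}{\epsilon}.
\]
\end{lemma}

\begin{proof}
The vectors averaged in $\xi_t$ have norm at most $2L$, so the first claim follows from (C1). By Hoeffding's lemma, $\exp\sum_{k=s}^{t-1}(\theta\la\xi_k,p_k\ra-2L^2\theta^2\|p_k\|^2/b)$ is a supermartingale. It stays below $m^q$ with probability at least $1-m^{-q}$. Taking $\theta=\epsilon b/(4L^2)$ gives the second claim.
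\end{proof}

\section{Estimating Bias}\label{sec:bias}
In this section $e_t=\mu_t-\wdag$ and $\theta_t=1+\eta t$.

\begin{pro}\label{pro:bias}
Under Assumption~\ref{as:att} with $\zeta>1/2$, the sequences $\|e_t\|$ and $\E(\mu_t)$ are non-increasing. With $r=\zeta\wedge1-1/2$,
\[
\|e_t\|\le C\theta_t^{-r},\qquad \|e_t\|_\rho\le C\theta_t^{-r-1/2}\qquad\text{for all }t\ge0 .
\]
\end{pro}

\begin{proof}
Since $\|\TK\|\le1$, we may write $\wdag=\TK^rg$ with $\|g\|\le R$. Put $a_t=\|e_t\|^2$.

\emph{Step 1: energy estimates.} If $\|e_t\|\le R$, then $\nabla\E(\mu_t)=\Hs_te_t$, where $\Hs_t$ is the average of the Hessian over $[\wdag,\mu_t]$. For $m\ge m_0$ we have $\eta L\le1$, so $0\preceq\eta\Hs_t\preceq I$. By convexity and \eqref{eq:growth},
\begin{equation}\label{eq:energy}
a_t-a_{t+1}\ge\eta\la e_t,\Hs_te_t\ra\ge\eta\big(\E(\mu_t)-\E(\wdag)\big)\ge c\eta\|e_t\|_\rho^2 .
\end{equation}
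By induction this holds for all $t$. By \eqref{eq:smooth} and $\eta L\le1$, the sequence $\E(\mu_t)$ is non-increasing. Summing \eqref{eq:energy} from $\lfloor t/2\rfloor$ to $t$, and using $\|e_t\|_\rho^2\le a_t$ when $\eta t\le1$, we get
\begin{equation}\label{eq:smoothing}
\|e_t\|_\rho^2\le C\,a_{\lfloor t/2\rfloor}/\theta_t .
\end{equation}
It is therefore enough to prove the bound on $\|e_t\|$.

\emph{Step 2: decay at some rate.} We have $\|(\TK+\lambda)^{-1/2}\IK^*\|\le1$ and $\|(\TK+\lambda)^{-1/2}\TK^r\|\le\lambda^{r-1/2}$. Since $e_t=-\wdag-\eta\sum_{k<t}\nabla\E(\mu_k)$, \eqref{eq:smooth} gives
\[
\|(\TK+\lambda)^{-1/2}e_t\|\le R\lambda^{r-1/2}+L\sum_{k<t}\eta\|e_k\|_\rho .
\]
The inequality $1\le\lambda/(\sigma+\lambda)+\sigma/\lambda$ for $\sigma\ge0$ gives $a_t\le\lambda\|(\TK+\lambda)^{-1/2}e_t\|^2+\|e_t\|_\rho^2/\lambda$. Take $\lambda=1/\theta_t$. By the Cauchy--Schwarz inequality and $\sum_{k<t}\eta\theta_k^{-1/2}\le C\theta_t^{1/2}$,
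\begin{equation}\label{eq:nash}
a_t\le C\theta_t^{-2r}+C\theta_t^{-1/2}\sum_{k<t}\eta\theta_k^{1/2}\|e_k\|_\rho^2+\theta_t\|e_t\|_\rho^2 .
\end{equation}
Let $0<\alpha\le r/2$, and put $\Sigma_n=\sum_{t\le n}\eta\theta_t^{\alpha-1}a_t$. Multiply \eqref{eq:nash} by $\eta\theta_t^{\alpha-1}$ and sum over $t\le n$. Since $\sum_{t>k}\eta\theta_t^{\alpha-3/2}\le4\theta_k^{\alpha-1/2}$, we obtain, with constants independent of $\alpha$ and $n$,
\[
\Sigma_n\le C+C\sum_{t\le n}\eta\theta_t^\alpha\|e_t\|_\rho^2\le C+C\sum_{t\le n}\theta_t^\alpha(a_t-a_{t+1})\le C+C\alpha\,\Sigma_n .
\]
The second step is \eqref{eq:energy}. The third is summation by parts with $\theta_t^\alpha-\theta_{t-1}^\alpha\le2\alpha\eta\theta_t^{\alpha-1}$. Fix $\alpha$ so that $C\alpha\le1/2$. Then $\Sigma_n\le C$. By monotonicity $\Sigma_n\ge\eta(n+1)\theta_n^{\alpha-1}a_n$ and $a_n\le R^2$, so $a_n\le C\theta_n^{-\alpha}$.

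\emph{Step 3: improving the exponent.} Taylor's formula for $\psi_x'$ gives
\[
e_{t+1}=(I-\eta\Hs)e_t-\eta\IK^*\varphi_t,\qquad \|\varphi_t\|_\rho\le L\|e_t\|\,\|e_t\|_\rho .
\]
By the L\"owner--Heinz inequality, $\TK^{2p}\preceq c_0^{-2p}\Hs^{2p}$ for $0\le p\le1/2$. Thus $\|(I-\eta\Hs)^t\TK^p\|\le C\theta_t^{-p}$. The case $p=1/2$ also bounds $\|(I-\eta\Hs)^t\IK^*\|$. Hence
\[
\|e_t\|\le C\theta_t^{-r}+C\sum_{k<t}\eta\,\theta_{t-1-k}^{-1/2}\,\|e_k\|\,\|e_k\|_\rho .
\]
Suppose that $\|e_k\|\le C\theta_k^{-\beta}$ for all $k$, where $0<\beta<r$ and $\beta\ne1/4$. By \eqref{eq:smoothing}, $\|e_k\|\|e_k\|_\rho\le C\theta_k^{-2\beta-1/2}$. Splitting the last sum at $t/2$ bounds it by
\[
C\theta_t^{-1/2}\sum_{k\le t/2}\eta\theta_k^{-2\beta-1/2}+C\theta_t^{-2\beta}\le C\theta_t^{-(2\beta\wedge1/2)} .
\]
So $\beta$ can be replaced by $2\beta\wedge r$. By Step 2 we can start from $\beta=2^{-j}/3\le\alpha/2$ for some integer $j$. Doubling never produces $1/4$, and after finitely many steps we reach $\beta=r$.
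\end{proof}

\section{Estimating Sample and Computational Variance}\label{sec:var}

\subsection{Tracking the Population Iteration}

\begin{pro}\label{pro:track}
Under Assumption~\ref{as:att} with $\zeta>1/2$, let $\tau=\eta T\ge1$ and $\tau V(\tau)\le c$. Then w.h.p.
\[
\max_{t\le T}\|\omega_t-\mu_t\|^2\le C\tau V(\tau).
\]
\end{pro}

\begin{proof}
Let $\lambda=1/\tau$, which is at least $1/m$ because $\tau V(\tau)\le1$. Put $d_t=\omega_t-\mu_t$ and $\Gamma_t=\gz(\omega_t)-\nabla\E(\mu_t)$. We work on the event where Lemma~\ref{lem:emp} holds at every $u=\mu_t$, $t\le T$, and Lemma~\ref{lem:noise} holds with $p_k=d_k$ and $\epsilon=\lambda$. Since $d_{t+1}=d_t-\eta\Gamma_t+\eta\xi_t$,
\begin{equation}\label{eq:dt}
\|d_{t+1}\|^2\le\|d_t\|^2-2\eta\la\Gamma_t,d_t\ra+2\eta^2\|\Gamma_t\|^2+2\eta\la\xi_t,d_t\ra+2\eta^2\|\xi_t\|^2 .
\end{equation}
By Proposition~\ref{pro:bias}, $\|\mu_t\|\le2R$, and there is a constant $\tau_0$ such that $\|\mu_t-\wdag\|\le r_0/2$ for $\eta t>\tau_0$. Let $\iota_t$ be the indicator of $\eta t\le\tau_0$.

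Suppose that $\|d_t\|\le r_0/2$. By \eqref{eq:curv} if $\iota_t=0$, and by convexity if $\iota_t=1$,
\[
\E(\omega_t)-\E(\mu_t)-\la\nabla\E(\mu_t),d_t\ra\ge\frac{c_0}4\big(\|d_t\|_\rho^2-\iota_t\|d_t\|^2\big).
\]
Also $\la\gz(\omega_t),d_t\ra\ge\Ez(\omega_t)-\Ez(\mu_t)$. Together with \eqref{eq:emp} and Young's inequality, this gives
\[
\la\Gamma_t,d_t\ra\ge\frac{c_0}8\|d_t\|_\lambda^2-\frac{c_0}4(\lambda+\iota_t)\|d_t\|^2-C\delta_\lambda^2 .
\]
By \eqref{eq:subg}, $\|\Gamma_t\|^2\le C(\|d_t\|_\lambda^2+\delta_\lambda^2)$. Since $\eta\le1/\log m$, the total coefficient of $\|d_t\|_\lambda^2$ in \eqref{eq:dt} is negative for $m\ge m_0$.

Thus, as long as $\|d_k\|\le r_0/2$ for all $k<t$, summing \eqref{eq:dt} and applying Lemma~\ref{lem:noise} gives
\[
\|d_t\|^2\le C\tau(\delta_\lambda^2+\varsigma)+C\sum_{k<t}\eta(\lambda+\iota_k)\|d_k\|^2 .
\]
As $\sum_{k<T}\eta(\lambda+\iota_k)\le2+\tau_0$, Gronwall's lemma yields $\|d_t\|^2\le C\tau V(\tau)$. For small $c$ this is at most $r_0^2/4$, and the claim follows by induction on $t$.
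\end{proof}

\subsection{Bounding the Last Iterate}
The next lemma concerns optimization only. It is conditional on the sample and on $\omega_s$.

\begin{lemma}\label{lem:last}
Let $u\in H$, $1\le n\le m^q$, $\lambda=1/(\eta n)$ and $\Delta\ge\varsigma\log m$. Put
\[
\Phi(w)=\Ez(w)-\Ez(u)+\frac\lambda8\|w-u\|^2+\Delta .
\]
Suppose that on the ball $\|w-u\|\le\varrho$ we have $\max_i|\ell'(y_i,\la w,x_i\ra)|\le L$,
\begin{equation}\label{eq:hyp}
\Phi(w)\ge0\qquad\text{and}\qquad \|\gz(w)\|^2\le C_1\Phi(w)+\frac{\Delta}{\eta\log m}.
\end{equation}
There is $C$, depending only on $C_1,L,q$, such that if $\varrho^2\ge2\|\omega_s-u\|^2+C\Delta/\lambda$, then w.h.p.\ $\omega_{s+n}$ lies in the ball and
\[
\Phi(\omega_{s+n})\le C\big(\lambda\|\omega_s-u\|^2+\Delta\big).
\]
\end{lemma}

\begin{proof}
Put $\Theta=\lambda\|\omega_s-u\|^2+\Delta$ and $t_1=s+n$. While $\omega_t$ is in the ball, convexity, \eqref{eq:hyp} and the first part of Lemma~\ref{lem:noise} give, for every $v$,
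\begin{equation}\label{eq:basic}
\begin{split}
\|\omega_{t+1}-v\|^2\le{}&\|\omega_t-v\|^2-2\eta\big(\Ez(\omega_t)-\Ez(v)\big)+2\eta\la\xi_t,\omega_t-v\ra\\
&+2C_1\eta^2\Phi(\omega_t)+C\eta\Delta/\log m .
\end{split}
\end{equation}
For $m\ge m_0$ we have $2C_1\eta\le1$.

\emph{Step 1: some iterate is good.} Take $v=u$ and $Z_t=\|\omega_t-u\|^2$. Sum \eqref{eq:basic} and apply Lemma~\ref{lem:noise} with $\epsilon=\lambda/4$. For $t\le t_1$, if the earlier iterates are in the ball,
\[
Z_t+\eta\sum_{k=s}^{t-1}\Phi(\omega_k)\le Z_s+\frac{C\Delta}\lambda+\frac1{2n}\sum_{k=s}^{t-1}Z_k\le\sqrt e\,\Big(Z_s+\frac{C\Delta}\lambda\Big).
\]
The last step is Gronwall's lemma. By induction, all iterates up to time $t_1$ are in the ball. Moreover $\lambda Z_t\le C\Theta$ and $\min_t\Phi(\omega_t)\le C\Theta$.

Define $G_t=\Ez(\omega_t)-\Ez(u)+C_2\Theta$, with $C_2$ so large that $G_t\ge\Phi(\omega_t)$ on $[s,t_1]$. Then $\min_tG_t\le C\Theta$, and it remains to bound $G_{t_1}$.

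\emph{Step 2: the last iterate is good.} For each $s'\in[s,t_1]$, put $n'=t_1-s'+1$ and apply Lemma~\ref{lem:noise} from time $s'$, with $p_k=\omega_k-\omega_{s'}$ and $\epsilon=1/(\eta n')$. We let the recursion run one step past $t_1$.

Suppose that $D_t:=G_t-G_{s'}\ge0$ on $[s',t_1]$. Sum \eqref{eq:basic} with $v=\omega_{s'}$, using $\Phi(\omega_t)\le D_t+G_{s'}$. For $t\le t_1+1$,
\[
\|p_t\|^2+\eta\sum_{k=s'}^{t-1}D_k\le C\eta n'\Big(\eta G_{s'}+\frac{\Delta}{\log m}\Big)+\frac1{n'}\sum_{k=s'}^{t-1}\|p_k\|^2 .
\]
By Gronwall's lemma and $\eta\le1/\log m$,
\begin{equation}\label{eq:window}
\frac1{n'}\sum_{k=s'}^{t_1}D_k\le C\,\frac{G_{s'}+\Delta}{\log m}.
\end{equation}
Let $\mathsf m_i=\min\{G_t:s\le t\le t_1,\ t>t_1-2^i\}$, and let $s'$ attain $\mathsf m_{i+1}$. If $s'>t_1-2^i$, then $\mathsf m_i=\mathsf m_{i+1}$. Otherwise the last $2^i$ indices make up at least half of $[s',t_1]$, and \eqref{eq:window} applies. In both cases
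\[
\mathsf m_i+\Delta\le(1+C/\log m)(\mathsf m_{i+1}+\Delta).
\]
After $O(\log m)$ steps the window is all of $[s,t_1]$. Hence $G_{t_1}=\mathsf m_0\le C(\min_tG_t+\Delta)\le C\Theta$.
\end{proof}

\begin{pro}\label{pro:static}
Under Assumption~\ref{as:att}, let $u$ be deterministic with $\|u-\wdag\|\le R$. Consider $n\le m^q$ steps of \eqref{eq:sgm} from a point $\omega_s$, which may depend on the sample and on earlier indices. Suppose that
\[
\lambda=\frac1{\eta n}\le1\qquad\text{and}\qquad \Delta_0=V(1/\lambda)+\|u-\wdag\|_\rho^2\le c\lambda .
\]
Then w.h.p.\ the condition $\|\omega_s-u\|\le R$ implies $\omega_{s+n}\in\mB$ and
\[
\|\omega_{s+n}-u\|_\lambda^2\le C\big(\lambda\|\omega_s-u\|^2+\Delta_0\big).
\]
\end{pro}

\begin{proof}
The hypothesis gives $\lambda\ge1/m$. Take $\varrho=2R$, so that $\|w\|\le4R$ on the ball $\|w-u\|\le\varrho$. On this ball, \eqref{eq:growth} and \eqref{eq:emp} give
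\[
\Ez(w)-\Ez(u)\ge c\|w-u\|_\rho^2-C\|u-\wdag\|_\rho^2-C\delta_\lambda(\|w-u\|_\lambda+\delta_\lambda).
\]
With $\Delta=C\Delta_0$ and $C$ large, Young's inequality yields $\Phi(w)\ge c(\|w-u\|_\lambda^2+\Delta_0)$. By \eqref{eq:subg} and $\|\nabla\E(u)\|\le L\|u-\wdag\|_\rho$, it follows that $\|\gz(w)\|^2\le C\Phi(w)$. Finally, $\varrho^2\ge2R^2+C\Delta/\lambda$ when $\Delta_0/\lambda$ is small. Lemma~\ref{lem:last} now gives the claim.
\end{proof}

\section{Deriving Total Error Bounds}\label{sec:total}

\subsection{Attainable Case}

\begin{proof}[Proof of Theorem~\ref{thm:att}]
If $\zeta=1/2$, apply Proposition~\ref{pro:static} with $u=\wdag$, $s=0$ and $n=T$, and then use \eqref{eq:growth}.

If $\zeta>1/2$, take $s=\lfloor T/2\rfloor$, $n=T-s$ and $u=\mu_s$, so that $1/\tau\le\lambda\le2/\tau$. By Proposition~\ref{pro:bias}, $\|u-\wdag\|\le R$ and $\|u-\wdag\|_\lambda^2\le C\tau^{-2(\zeta\wedge1)}$. The hypotheses of Proposition~\ref{pro:static} therefore hold when $\tau\ge C$ and $\tau V(\tau)\le c$. By Proposition~\ref{pro:track}, $\|\omega_s-u\|^2\le C\tau V(\tau)\le R^2$ w.h.p. Hence
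\[
\|\omega_T-\mu_s\|_\lambda^2\le C\big(V(\tau)+\|\mu_s-\wdag\|_\rho^2\big).
\]
The triangle inequality and \eqref{eq:growth} give both \eqref{eq:main} and \eqref{eq:reuse}.
\end{proof}

\subsection{Restarted SGM}

\begin{proof}[Proof of Theorem~\ref{thm:restart}]
Put $\tau=\eta T\in[\tau_m,2\tau_m]$, $\lambda=1/(K\tau)$, $r=\zeta-1/2$ and $E_k=\|v_k-\wdag\|^2$. In this proof $C$ does not depend on $K$, while $C_K$ and $m_0$ may. We have $V(K\tau)\le C_K\varepsilon_m$ and $\tau\varepsilon_m\to0$. So if $E_k\le R^2$, Proposition~\ref{pro:static} with $u=\wdag$ gives $w_k\in\mB$ and
\begin{equation}\label{eq:phase1}
\|w_k-\wdag\|_\lambda^2\le C\lambda E_k+C_K\varepsilon_m .
\end{equation}

Now consider step 2), with iterates $v^{(t)}$. Each iteration multiplies $v^{(t)}-w_k$ by $I-\eta\TK^{(t)}$, where $\TK^{(t)}$ is the covariance operator of the mini-batch. Thus $\|v^{(t)}-w_k\|\le\|w_k\|\le5R$. With $Q=(I-\eta\TX)^T$, unrolling the recursion gives
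\[
v_{k+1}-\wdag=(I-Q)(w_k-\wdag)-Q\wdag+\eta\sum_{t<T}(I-\eta\TX)^{T-1-t}(\TX-\TK^{(t)})(v^{(t)}-w_k).
\]
We bound the three terms in turn.

By (C1), the Hilbert--Schmidt norm $\|\TX-\TK\|_{HS}$ is at most $\epsilon:=C\sqrt{\log m/m}$ w.h.p. Since $2\zeta+\gamma>2$, we have $\epsilon\le\lambda$ for $m\ge m_0$. Hence $(I-Q)^2\preceq\tau\TX\preceq\tau(\TK+\lambda)$. The squared norm of the first term is therefore at most $\tau\|w_k-\wdag\|_\lambda^2$.

For positive operators of norm at most one, we use the standard inequalities $\|A^r-B^r\|\le\|A-B\|^r$ for $r\le1$ and $\|A^r-B^r\|\le r\|A-B\|_{HS}$ for $r>1$. They give
\[
\|Q\wdag\|^2\le2R^2\big(\|Q\TX^r\|^2+\|\TK^r-\TX^r\|^2\big)\le C\big(\tau^{-2r}+\epsilon^{2(r\wedge1)}\big)\le C\tau\varepsilon_m .
\]
The last step uses $\epsilon\le1/\tau$ if $r\le1$, and $\epsilon^2\le\varepsilon_m$ if $r>1$.

The third term is a sum of $bT$ martingale increments of norm at most $5R\eta/b$. By (C1), its squared norm is at most $C\tau\varsigma\le C\tau\varepsilon_m$ w.h.p.

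Combining these bounds with \eqref{eq:phase1}, we get $E_{k+1}\le(C/K)E_k+C_K\tau\varepsilon_m$. Fix $K\ge2C$. Since $E_0\le R^2$ and $\tau\varepsilon_m\to0$, induction gives $E_k\le R^2$ for all $k$, and
\[
E_{k_*}\le R^2/m+2C_K\tau\varepsilon_m .
\]
By \eqref{eq:phase1}, $\|w_{k_*}-\wdag\|_\lambda^2\le C_K\varepsilon_m$. With \eqref{eq:growth}, this proves both bounds.
\end{proof}

\subsection{Non-attainable Case}
Here the iterates are unbounded, so we replace Lemma~\ref{lem:emp} by a one-sided estimate. Put
\[
D(w)=\mE\big[|\la w,x\ra-f_\rho(x)|^2\wedge1\big].
\]

\begin{lemma}\label{lem:non}
Under the assumptions of Theorem~\ref{thm:non}, let $\tau=\eta T$ and $\lambda=1/\tau$. Then w.h.p.
\[
\Ez(w)-\Ez(f_\rho)\ge\frac{c_0}{2}D(w)-\frac\lambda{16}\|w\|^2-C\varepsilon_m\qquad\text{for all }\|w\|\le\tau .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a bounded minorant.} Let $A=M+1+2L/c_0$. With $a=\la w,x\ra$, define
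\[
h_w(x,y)=\ell(y,[a]_A)-\ell(y,f_\rho(x))-L\big((|a|-A)_+\wedge1\big).
\]
We claim that $h_w\le\ell(y,a)-\ell(y,f_\rho(x))$. The difference $\ell(y,[a]_A)-\ell(y,a)$ is at most $L(|a|-A)_+$. If it is positive, convexity gives $\ell(y,[a]_A)\le\ell(y,0)\le L$, so it is also at most $L$. This proves the claim.

By convexity, $\psi_x(\pm A)-\psi_x(f_\rho(x))\ge c_0(A-M)\ge c_0+L$. Hence $Ph_w\ge c_0D(w)$. Moreover $|h_w|\le C(|a-f_\rho(x)|\wedge1)$, so that $Ph_w^2\le C\,Ph_w$. Finally, $h_w$ is $L$-Lipschitz in $a$.

\emph{Step 2: local complexity.} Fix $B\ge1$ and put $r_B=(B^{2\gamma}/m)^{1/(1+\gamma)}$. Let $\mathsf H(\epsilon)$ be the logarithm of the covering number of $\{h_w:\|w\|\le B\}$ in $L^2(P_m)$. The linear functions with $\|w\|\le B$ form an ellipsoid in $L^2(P_m)$, whose squared semi-axes $a_i^2$ are the eigenvalues of $B^2\TX$. Dropping the axes of length at most $\epsilon$ and comparing volumes, we get
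\[
\mathsf H(2L\epsilon)\le\sum_{a_i>\epsilon}\log(3a_i/\epsilon)\le2\log\det(I+B^2\TX/\epsilon^2).
\]
By concavity,
\[
\mE\log\det(I+\TX/\sigma)\le\log\det(I+\TK/\sigma)=\int_\sigma^\infty\N(t)\,\frac{dt}t\le C\sigma^{-\gamma}.
\]
Thus $\mE\,\mathsf H(\epsilon)\le C(B/\epsilon)^{2\gamma}$. Since $\gamma<1$, Minkowski's inequality shows that
\[
J=\frac1{\sqrt m}\int_0^{\sqrt{r_B}}\sqrt{1+\mathsf H(\epsilon)}\,d\epsilon\qquad\text{satisfies}\qquad \mE J^2\le Cr_B^2 .
\]
Let $\mathfrak R=\mE\sup|R_mh_w|$ and $\hat r=\sup P_mh_w^2$, both suprema being over $\|w\|\le B$ with $Ph_w^2\le r$. As $\mathsf H$ is non-increasing, Dudley's bound gives
\[
\mathfrak R\le C\,\mE\big[(1+\sqrt{\hat r/r_B})J\big]\le C\big(r_B+\sqrt{r_B\,\mE\hat r}\big).
\]
Symmetrization and contraction give $\mE\hat r\le r+C\mathfrak R$. Hence $\mathfrak R\le C\sqrt{r\,r_B}$ for $r\ge r_B$.

\emph{Step 3: conclusion.} Apply (C3) to each power of two $B\in[1,2\tau]$. W.h.p., for all these $B$ and all $\|w\|\le B$,
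\[
P_mh_w\ge\frac12Ph_w-C\Big(r_B+\frac{\log m}m\Big).
\]
Since $r_B=(\lambda B^2)^{\gamma/(1+\gamma)}(\lambda^{-\gamma}/m)^{1/(1+\gamma)}$, Young's inequality gives $Cr_B\le\lambda B^2/64+C\varepsilon_m$. Take the smallest such $B$ with $B\ge\|w\|$. Then $B^2\le1+4\|w\|^2$, and $\lambda\le\varepsilon_m$ because $\zeta\le1/2$. The claim follows from Step 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:non}]
Let $\lambda=1/(\eta T)$ and $u=(\TK+\lambda)^{-1}\IK^*f_\rho$. Then
\[
\lambda\|u\|^2+\|\IK u-f_\rho\|_\rho^2=\lambda\la f_\rho,(\LK+\lambda)^{-1}f_\rho\ra_\rho\le R^2\lambda^{2\zeta}\le R^2\varepsilon_m .
\]
The variable $\Ez(u)-\Ez(f_\rho)$ has mean at most $C\varepsilon_m$ and variance at most $C\varepsilon_m/m$. By Chebyshev's inequality, it is at most $C\varepsilon_m$ except with probability $C/(m\varepsilon_m)=Cm^{-\gamma/(2\zeta+\gamma)}$.

On this event and that of Lemma~\ref{lem:non}, take $s=0$, $n=T$ and $\Delta=C\varepsilon_m$ in Lemma~\ref{lem:last}. For large $C$ we have $\Phi(w)\ge c_0D(w)/2$ for all $\|w\|\le\tau$, and $\|\gz(w)\|^2\le L^2\le\Delta/(\eta\log m)$. The required radius satisfies $\varrho^2\le C\tau\varepsilon_m$, so the ball around $u$ lies in $\{\|w\|\le\tau\}$ for $m\ge m_0$. Lemma~\ref{lem:last} gives $D(\omega_T)\le C\varepsilon_m$. Finally,
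\[
\E\big([\la\omega_T,\cdot\ra]_M\big)-\E(f_\rho)\le4M^2L\,D(\omega_T).\qedhere
\]
\end{proof}

\section{Deriving Lower Bounds}\label{sec:lower}

\subsection{Saturation}

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
\emph{Step 1: the distribution.} Put $\lambda=m^{-1/(2+\gamma)}$, $n=\lfloor\lambda^{-\gamma}\rfloor$ and $H=\mR^3\times\mR^n$. Then $n/m$ is of order $\lambda^2$, and $n\lambda\le1$. For small $a$, let $\nu_a$ be the law on $\{y_-,y_+\}$ with mean $\Lambda'(a)$.

Let $\sigma$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Put $\phi_\pm=1\pm\sqrt2\,\sigma$ and $\chi=2\sigma^2-1$. These three variables are orthogonal, with $\mE\phi_\pm^2=2$ and $\chi^2=1$. Let $\theta\in(0,1/9)$ be a small constant, fixed in Step 2. With probability $1/2$, draw
\[
x=\big(\phi_+/4,\ \phi_-/8,\ \sqrt\lambda\,\chi;\ 0\big),\qquad y\sim\nu_\theta .
\]
Otherwise, draw $j$ uniformly from $[n]$, and let $x=(0;\sqrt{n\lambda}\,{\bf e}_j)$ and $y\sim\nu_0$.

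Then $\|x\|\le1$ and $\TK=\operatorname{diag}(1/16,1/64,\lambda/2,\dots,\lambda/2)$. The vector $\wdag=(2\theta,4\theta,0;0)$ predicts $\theta$ on inputs of the first type and $0$ on those of the second, so it minimizes every conditional risk. We have $\N(t)\le t^{-\gamma}\tr\TK^\gamma\le4t^{-\gamma}$. Since $\psi_x''=\Lambda''$, Assumption~\ref{as:att} holds for every $\zeta$ with $R=64^\zeta$. This proves part 1). Below we use Propositions~\ref{pro:bias} and~\ref{pro:track} with $\zeta=1$.

\emph{Step 2: the population iteration moves the third coordinate.} The last $n$ coordinates of $\mu_t$ remain zero. Let $z_t$ be its third coordinate. On inputs of the first type, $\mu_t$ predicts
\[
f_t=\alpha_t+\beta_t\sigma+\sqrt\lambda\,z_t\chi
\]
for some $\alpha_t,\beta_t$. Since $\|\mu_t\|\le2\|\wdag\|\le9\theta$, both $f_t$ and $\alpha_t+\beta_t\sigma$ lie in $[-1,1]$. Put
\[
\mathsf D_t=\Lambda'(\alpha_t+\beta_t)+\Lambda'(\alpha_t-\beta_t)-2\Lambda'(\alpha_t)=4\,\mE[\Lambda'(\alpha_t+\beta_t\sigma)\chi].
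\]
We have $z_{t+1}=z_t-\frac12\eta\sqrt\lambda\,\mE[\Lambda'(f_t)\chi]$. By the mean value theorem and $\chi^2=1$,
\begin{equation}\label{eq:z}
z_{t+1}=(1-\eta\lambda\kappa_t)z_t-\frac{\eta\sqrt\lambda}{8}\,\mathsf D_t,\qquad 0\le\kappa_t\le C .
\end{equation}

We show that $\mathsf D_t$ never changes sign. Until $\theta$ is fixed, constants do not depend on it. Let $\psi(a)=\Lambda(a)-\Lambda'(\theta)a$. Then $-C\theta\le\psi'(0)<0$, and $\psi(a)\ge\psi(0)+\psi'(0)a+ca^2$ on $[-1,1]$. Since $\E(\mu_t)\le\E(0)$ and $\mE f_t=\alpha_t$, we get $c\,\mE f_t^2\le|\psi'(0)|\alpha_t$. Hence
\begin{equation}\label{eq:cone}
\alpha_t\ge0\qquad\text{and}\qquad h_t^2\le C\theta\alpha_t,\quad\text{where }h_t=\alpha_t+|\beta_t| .
\end{equation}
As $\Lambda$ is analytic and not quadratic, the Taylor series of $\Lambda'$ at zero has a first nonzero term $b_pa^p$ with $p\ge2$. Then
\[
\mathsf D_t=2b_p\sum_{k\ge2\text{ even}}\binom pk\alpha_t^{p-k}\beta_t^k+O(\beta_t^2h_t^{p-1}).
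\]
If $\beta_t=0$, then $\mathsf D_t=0$. Otherwise, all terms of the sum are nonnegative, and its first and last terms show that it is at least $c\beta_t^2\alpha_th_t^{p-3}$. By \eqref{eq:cone}, this is at least $(c/\theta)\beta_t^2h_t^{p-1}$. We can therefore fix $\theta$ so small that
\begin{equation}\label{eq:sign}
\operatorname{sign}(b_p)\,\mathsf D_t\ge c|\beta_t|^{p+1}\qquad\text{for all }t .
\end{equation}

The gradient of $\E$ is bounded and Lipschitz on $\mB$, so
\[
\mu_t=\eta t\,|\psi'(0)|\,(1/8,1/16,0;0)+O\big((\eta t)^2\big).
\]
This gives $\beta_t=\frac{3\sqrt2}{128}|\psi'(0)|\eta t+O((\eta t)^2)$. Hence there is a constant $\tau_1>0$ such that $\beta_t\ge c\eta t$ and $\alpha_t\le\theta/2$ whenever $\eta t\le\tau_1$. By \eqref{eq:z} and \eqref{eq:sign}, all contributions to $z_t$ have the same sign. For $\eta t\le1/\lambda$, they are damped by at most a constant factor. Thus
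\begin{equation}\label{eq:pollution}
|z_t|\ge c\sqrt\lambda\sum_{k:\,\eta k<\tau_1}\eta|\beta_k|^{p+1}\ge c_1\sqrt\lambda\qquad\text{for }\tau_1\le\eta t\le1/\lambda .
\end{equation}

\emph{Step 3: short runs keep this error.} Let $T_1=\lceil c_2/(\eta\lambda)\rceil$, with a small constant $c_2\le1/2$. The condition on $\eta/b$ gives $V(\eta T_1)\le C\lambda^2$. By Proposition~\ref{pro:track}, w.h.p.
\[
\|\omega_t-\mu_t\|^2\le Cc_2\lambda\le c_1^2\lambda/4\qquad\text{for all }t\le T_1 .
\]
If $\eta t\le\tau_1$, then $\alpha_t\le\theta/2$, and so $\|\omega_t-\wdag\|_\rho\ge c$. If $\eta t\ge\tau_1$ and $t\le T_1$, then by \eqref{eq:pollution} the third coordinate of $\omega_t$ is at least $c_1\sqrt\lambda/2$ in absolute value. Its eigenvalue is $\lambda/2$, so $\|\omega_t-\wdag\|_\rho^2\ge c\lambda^2$. By \eqref{eq:growth}, the claimed bound holds for all $t\le T_1$.

\emph{Step 4: long runs fit the noise.} The last $n$ coordinates of $\omega_t$ follow a recursion that does not involve the first three. From now on we consider only these coordinates. Let $a_{j,t}$ be the prediction of $\omega_t$ on the $j$-th input of the second type. Let $\pi_j$ be the frequency of this input in the sample, $\bar y_j$ its mean label, and $\hat a_j$ the solution of $\Lambda'(\hat a_j)=\bar y_j$. With probability at least $1-C/n$,
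\begin{equation}\label{eq:cells}
\tfrac14\le n\pi_j\le1\ \text{ and }\ |\hat a_j|\le\tfrac12\ \text{ for all }j,\qquad \frac1n\sum_j\hat a_j^2\ge c\lambda^2 .
\end{equation}
The first two statements follow from Chernoff's and Hoeffding's inequalities. For the third, condition on the inputs. The variables $(\bar y_j-\Lambda'(0))^2$ are then independent, with means at least $c\lambda^2$ and variances at most $C\lambda^4$, and Chebyshev's inequality applies.

The predictions of the batch method with the same step-size satisfy
\[
\bar a_{j,t+1}=\bar a_{j,t}-\eta\lambda\,n\pi_j\big(\Lambda'(\bar a_{j,t})-\bar y_j\big).
\]
They move monotonically from $0$ to $\hat a_j$, and each step multiplies the remaining distance by at most $1-c\eta\lambda$. Hence $c|\hat a_j|\le|\bar a_{j,t}|\le|\hat a_j|$ for $t\ge T_1$.

Let $d_t\in\mR^n$ be the difference between the SGM iterate and the batch iterate. As long as $\|d_t\|\le1/2$, all predictions lie in $[-1,1]$, and
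\[
d_{t+1}=(I-\eta B_t)d_t+\eta\xi_t,\qquad c\lambda I\preceq B_t\preceq C\lambda I .
\]
We stop the noise at the first time $\|d_t\|>1/2$. Split $[0,m^q]$ into windows of length $\lceil1/(\eta\lambda)\rceil$. In a window starting at $s$, put $M_t=\eta\sum_{k=s}^{t-1}\xi_k$. By (C1), w.h.p.\ $\|M_t\|\le\epsilon:=C\sqrt{\varsigma/\lambda}$ in every window. Since
\[
d_{t+1}-M_{t+1}=(I-\eta B_t)(d_t-M_t)-\eta B_tM_t,
\]
we get $\|d_t\|\le(1-c\eta\lambda)^{t-s}\|d_s\|+C\epsilon$ within the window. Induction over windows gives $\|d_t\|^2\le C\epsilon^2\le C\lambda/\log m$ for all $t\le m^q$. In particular, the noise is never stopped, and
\[
\frac1n\sum_j(a_{j,t}-\bar a_{j,t})^2=\lambda\|d_t\|^2\le\frac{C\lambda^2}{\log m}.
\]
With \eqref{eq:cells}, this yields $\frac1n\sum_ja_{j,t}^2\ge c\lambda^2$ and $|a_{j,t}|\le1$ for $T_1\le t\le m^q$. Inputs of the second type thus contribute at least $c\lambda^2$ to the excess risk. The contribution of the first type is nonnegative, which completes the proof.
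\end{proof}

\subsection{Minimax Lower Bound}

\begin{proof}[Proof of Proposition~\ref{pro:minimax}]
Let $\lambda=1/\tau_m$ and $n=\lfloor\lambda^{-\gamma}\rfloor$. Let $x$ be uniform on $n$ orthogonal vectors of norm $\sqrt{n\lambda}\le1$. Then $\TK$ has $n$ nonzero eigenvalues, all equal to $\lambda$, so $\N(t)\le n(\lambda/t)^\gamma\le t^{-\gamma}$. Let $f_\rho$ take the values $\pm c_1\lambda^\zeta$ at these points, with $c_1\le1$ and independent uniform signs. Then $\|\LK^{-\zeta}f_\rho\|_\rho=c_1$.

Flipping one sign changes the law of the sample by a Kullback--Leibler divergence of at most $Cc_1^2m\lambda^{2\zeta}/n\le2Cc_1^2$. For small $c_1$, Pinsker's inequality shows that $\hat f$ misses each sign with probability at least $1/4$. It therefore misses at least $n/8$ signs with probability at least $1/8$. Each missed sign adds at least $c\lambda^{2\zeta}/n=c\,\varepsilon_m/n$ to the excess risk. The claim thus holds on average over the signs, and hence for one choice of them.
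\end{proof}

\end{document}
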